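# Greedy Online KSD Thinning Is Minimax Optimal for Rough Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernelized Stein discrepancy (KSD) thinning compresses an MCMC stream by appending each sample to a dictionary and deleting the least influential point. Existing guarantees for this rule are no better than the Monte Carlo rate $m^{-1/2}$, where $m$ is the dictionary size. We prove a polynomially faster rate. Take a smooth dissipative target with Lipschitz score on $\mathbb R^d$, $d\ge2$, a Matérn kernel of smoothness $1<\nu<2$, and a budget large enough to hold the dictionary at its minimum size. Then the root-mean-square KSD is $O(m^{-1/2-(\nu-1)/d})$ after $O(m\log m)$ candidates, and no probability measure with $m$ atoms achieves a better order. The candidates may come from a biased geometrically ergodic chain with bounded importance ratio and fourth moments, read at logarithmic spacing. For $\nu>2$ we obtain the exponent $1/2+1/(d+2\nu-4)$. For the uniform target on the torus, this exponent is exact for the worst dictionaries at which the rule stalls. There, with inverse multiquadric or Gaussian kernels, the worst such dictionaries improve on Monte Carlo by only a logarithmic factor.

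## 1. Introduction

When every retained posterior sample triggers an expensive computation, a sampler should be judged by its accuracy per retained point. Hawkins, Koppel and Zhang [1] proposed KSD Thinning (KSDT) for this purpose. Unlike an append-only sampler, it can discard old samples when better ones arrive.

Their analysis treats deletion as a source of error. With at least $f(t)$ points at time $t$, it bounds the mean squared KSD by $Ct\log t/f(t)^2$. This is never better than the Monte Carlo rate, and it does not tend to zero for their schedule $f(t)=\sqrt{t\log t}$. Yet their experiments show deletion improving the accuracy per point.

We show that deletion improves the rate itself. Appending a sample $y$ adds the self-interaction $k_0(y,y)$ to the unnormalized squared KSD. Exchanging $y$ for a stored point $x$ replaces this term by the squared feature distance between $x$ and $y$. On average, the price of an exchange is therefore a transport cost between the dictionary and the target. That cost shrinks with the KSD, and for rough Matérn kernels this feedback continues all the way to the minimax rate.

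### 1.1 Related Work

Stein Points [2], Stein Point MCMC [3], Stein Thinning [4] and greedy quantization [5] append points greedily. Their guarantees have order $m^{-1/2}$, up to logarithms. A recent account [6] describes greedy methods as empirically strong but lacking guarantees of improvement over uniform subsampling. Exchange steps appear in the coordinate descent of [2], the reservoir method of [7], the refinement stage of kernel thinning [8], and subset selection [9]. To our knowledge, none of these works derives a faster rate from the exchanges.

The closest guarantee for biased samples is Stein Kernel Thinning [10]. It works offline on about $m^2$ samples and attains $\tilde O(1/m)$ for analytic kernels. For a base kernel with $\ell$ derivatives, its stated rate beats $m^{-1/2}$ only when $\ell>d+1$. It is thus stronger than our bound for very smooth kernels, and gives no improvement in the range where ours is optimal.

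Fast rates are known for global minimizers of kernel discrepancies [11, 12]. Chen et al. [13] ask why local minimizers also perform well. They show that stationary configurations integrate fixed functions with error of smaller order than their discrepancy. We bound the discrepancy itself at configurations that no single exchange improves.

Our proof borrows the averaging of test swaps from local search [14], multiscale matching from optimal transport [15, 16], and the empty-cell lower bound from numerical integration [17]. Comparisons of Wasserstein distances with kernel norms appear in [18]. The version we need must also control escaping mass, which a Matérn KSD alone fails to detect when $d\ge3$ [19].

### 1.2 Contributions

| Method | Online | Discards past samples | KSD guarantee, Matérn $\nu=3/2$ |
|---|---|---|---|
| Stein Thinning [4] | no | yes | $\tilde O(m^{-1/2})$ |
| Stein Point MCMC [3] | yes | no | $\tilde O(m^{-1/2})$ |
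| KSDT, analysis of [1] | yes | yes | $O(\sqrt{t\log t}/m)$ |
| KSDT, this work | yes | yes | $\Theta(m^{-1/2-1/(2d)})$ |

*Table 1. Rates with $m$ retained points, each under its own assumptions.*

The first two contributions concern smooth dissipative targets on $\mathbb R^d$, $d\ge2$, under the budget and stream conditions of Section 2.

- **C1.** KSDT beats the Monte Carlo rate polynomially for Matérn kernels, and is minimax optimal for $1<\nu<2$ (Theorems 1 and 3).
- **C2.** The same rate holds at all times for slowly growing dictionaries, including the schedule $\sqrt{t\log t}$ (Theorem 2). For $3/2\le\nu<2$, the Wasserstein error also has optimal order (Corollary 2).
- **C3.** For the uniform target on the torus, we determine the worst error at which the rule can stall with smoother kernels (Theorem 4).

## 2. Online KSD Thinning

### 2.1 Kernelized Stein Discrepancy

Let $P$ have a positive density $p$ on $\mathbb R^d$, with score $b=\nabla\log p$. Let $k(x,y)=\kappa(x-y)$ be a base kernel with reproducing kernel Hilbert space $\mathcal H$. Define
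$$
\phi(x)=b(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d,\qquad k_0(x,y)=\langle\phi(x),\phi(y)\rangle .
$$
For $g\in\mathcal H^d$ we have $\langle g,\phi(x)\rangle=\mathcal Ag(x)$, where $\mathcal Ag=g\cdot b+\operatorname{div}g$. Under our assumptions $\int\phi\,dP=0$. Writing $q(h)=\int h\,dq$,
$$
\mathrm{KSD}(q)=\Big\|\int\phi\,dq\Big\|=\sup_{\|g\|\le1}|q(\mathcal Ag)|. \tag{1}
$$
A dictionary $D$ is a finite multiset of points. Its empirical measure is $q_D$, and $\mathrm{KSD}(D)$ means $\mathrm{KSD}(q_D)$.

### 2.2 Outer and Inner Loops

KSDT [1] takes a minimum size $f(t)$ and a budget $\epsilon_t$. We assume $|D_0|=f(0)\ge1$ and $f(t)-f(t-1)\in\{0,1\}$. Step $t$ is as follows.

1. Form $\tilde D_t=D_{t-1}\cup\{x_t\}$.
2. While more than $f(t)$ points remain, find the point whose removal leaves the smallest KSD. Remove it if the resulting squared KSD is below $\mathrm{KSD}(\tilde D_t)^2+\epsilon_t$, and stop otherwise. Call the result $D_t$.

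Let $\bar k_t$ be the average of $k_0(x,x)$ over $\tilde D_t$. We require
$$
\epsilon_t>\bar k_t/f(t)^2 . \tag{2}
$$
The choice $\epsilon_t=\infty$ is allowed. For a uniformly sub-Gaussian stream, $\bar k_t=O(\log t)$ almost surely. In that case (2) asks for no more than the order $\log t/f(t)^2$ prescribed in [1].

Under (2) the budget never blocks a removal (Lemma 1). A step therefore appends $x_t$ if $f$ has increased. Otherwise it makes the best exchange of $x_t$ for a stored point, or discards $x_t$.

### 2.3 Sample Stream Requirement

We do not need the Stein Point MCMC filter used in the analysis of [1]. Let $Q_t$ be the conditional law of $x_t$ given the past.

**Assumption 1.** There are $\delta,B>0$ with the following properties. Every point $x$ of $D_0$ and of the stream satisfies $\mathbb E|x|^4\le B$. Moreover,
$$
\eta_t:=\sup_A\,[\delta P(A)-Q_t(A)]\qquad\text{satisfies}\qquad\mathbb E\eta_t^2\le Bf(t)^{-6}.
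$$

For independent samples from a law $Q\ge\delta P$, we have $\eta_t=0$.

Now consider a Markov chain with kernel $\Pi$ and invariant law $Q\ge\delta P$. Suppose that $\|\Pi^\ell(y,\cdot)-Q\|_{\rm TV}\le CV(y)\varrho^\ell$ with $\varrho<1$, and that $V\ge1+|y|^4$ has bounded expectation along the chain. Taking $\ell$ chain steps between candidates gives $\mathbb E\eta_t^2\le\mathbb E\eta_t\le C\varrho^\ell$, so $\ell=O(\log(f(t)+1))$ suffices. The condition $Q\ge\delta P$ covers $Q=P$ and tempered targets. The thinning rule does not need to know $Q$.

## 3. Convergence

### 3.1 Preliminaries

**Assumption 2.** The dimension is $d\ge2$. The score $b$ is smooth and Lipschitz, its derivatives grow at most polynomially, and $x\cdot b(x)\le-a_0|x|^2+a_1$ for some $a_0>0$ and $a_1\ge0$. The base kernel is Matérn with smoothness $\nu>1$, $\nu\ne2$.

Examples of such targets are Gaussian mixtures with a common covariance and logistic regression posteriors with Gaussian priors. Put
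$$
s=\nu-1+\frac d2,\qquad\beta=\min(2\nu-2,\,2).
$$
Then $\mathcal H$ is the Sobolev space $H^{s+1}(\mathbb R^d)$ with an equivalent norm, and $0<\beta<s$. Our exponent is
$$
\gamma=\frac{s}{2s-\beta}=
\begin{cases}
\dfrac12+\dfrac{\nu-1}{d},&1<\nu<2,\\[3mm]
\dfrac12+\dfrac1{d+2\nu-4},&\nu>2.
\end{cases}
$$
In both cases $1/2<\gamma<1$. Constants $c,C>0$ may depend on the target, the kernel, $d$, $\delta$ and $B$, but not on $m$ or $t$.

### 3.2 Results

Proofs are in Appendix A.

**Theorem 1 (Fixed Dictionary Size).** Suppose that Assumptions 1 and 2 and condition (2) hold, with $f\equiv m$. Then for all $t\ge0$,
$$
\mathbb E\,\mathrm{KSD}(D_t)^2\le C\big(m^{-2\gamma}+e^{-ct/m}\big).
$$

Thus $O(m\log m)$ candidates, or $O(m\log^2m)$ steps of a chain as in Section 2.3, give root-mean-square KSD $O(m^{-\gamma})$. The normalized KSD of [1], which is $\sqrt m\,\mathrm{KSD}$, decays polynomially.

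**Theorem 2 (Growing Dictionary).** Suppose that Assumptions 1 and 2 and condition (2) hold. Suppose also that, for some $c_0>0$ and all large $m$, at least $c_0m^\gamma$ steps without growth follow the increase of $f$ to $m$. Then for all $t\ge0$,
$$
\mathbb E\,\mathrm{KSD}(D_t)^2\le Cf(t)^{-2\gamma},
$$
where $C$ may also depend on the schedule.

The theorem covers $f(t)=\lceil\sqrt{t\log t}\,\rceil$ for $t\ge2$, and arbitrarily slow growth. The next result shows that for $1<\nu<2$, where $\gamma=s/d$, neither better points nor unequal probability weights can improve the order.

**Theorem 3 (Lower Bound).** Under Assumption 2, every probability measure $q$ with at most $m$ atoms satisfies $\mathrm{KSD}(q)\ge cm^{-s/d}$.

Call a dictionary *stable* if no replacement of one of its points, by any point of the space, lowers its KSD.

**Corollary 1 (Local Minima).** Under Assumption 2, every stable dictionary of size $m$ has KSD at most $Cm^{-\gamma}$. For $1<\nu<2$, it is within a constant factor of the global minimum.

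**Corollary 2 (Wasserstein Error).** Let $3/2\le\nu<2$ and $m=f(t)$. In the setting of Theorem 2, or of Theorem 1 with $t\ge Cm\log m$,
$$
\mathbb E\,W_1(q_{D_t},P)\le Cm^{-1/d}.
$$

This is the optimal order for any measure with $m$ atoms [20].

### 3.3 Smoother Kernels

The exponent $\gamma$ decreases once $\nu$ passes $2$. In a periodic model we can show that this loss is real.

Let $P$ be uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, and periodize the base kernel. For $m\ge2$ define:

- $L_m=m^{1/(d+2\nu-4)}$ for a Matérn kernel with $\nu>2$;
- $L_m=\log m$ for the inverse multiquadric (IMQ) kernel $(1+|x-y|^2)^{-(d+1)/2}$;
- $L_m=\sqrt{\log m}$ for a Gaussian (RBF) kernel.

**Theorem 4 (Saturation on the Torus).** For each of these three kernels:

(a) Every stable dictionary of size $m$ has $\sqrt m\,\mathrm{KSD}\le C/L_m$.

(b) For infinitely many $m$, some stable dictionary has $\sqrt m\,\mathrm{KSD}\ge c/L_m$. Started there with $f\equiv m$ and a budget satisfying (2), KSDT never moves.

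In contrast:

(c) A dictionary that is stable for a periodized Matérn kernel, with any $\nu>1$, has IMQ and RBF discrepancies at most $C/m$.

A rough kernel can thus give a far better worst-case guarantee for a smooth discrepancy than the smooth kernel itself. Part (b) concerns specially chosen initial dictionaries and makes no claim about random ones.

## 4. Conclusion

Greedy deletion makes online thinning rate-optimal for rough Matérn kernels, using a nearly linear number of possibly biased samples. Our constants depend on the dimension and the target and may be large. We have not treated the zero budget or the linear growth schedule used in the experiments of [1]. Polynomial gains for the IMQ kernel from a random start, and the sharpness of our exponent for $\nu>2$ on $\mathbb R^d$, are also left open.

## Appendix A. Convergence Results

For a dictionary $D=\{z_1,\dots,z_m\}$ we use the following symbols.

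| Symbol | Definition |
|---|---|
| $K$ | $\mathrm{KSD}(D)$ |
| $F(x)$ | $\sum_i k_0(z_i,x)$ |
| $\mathcal E(D)$ | $\sum_iF(z_i)=m^2K^2$ |
| $\Lambda(x,y)$ | $\lVert\phi(x)-\phi(y)\rVert^2$ |
| $G(y)$ | decrease in $\mathcal E$ from adding $y$ and making the best removal |
| $\Gamma(D)$ | $\int G\,dP$ |
| $k_P$ | $\int k_0(y,y)\,dP(y)$ |

### A.1 One Exchange Step

The two lemmas in this subsection hold for any kernel with $\int\phi\,dP=0$ and $k_P<\infty$.

**Lemma 1.** Under (2), $|D_t|=f(t)$ for all $t$. If $f(t)=f(t-1)$, then $\mathcal E(D_t)=\mathcal E(D_{t-1})-G(x_t)$, with $G$ computed for $D_{t-1}$.

**Proof.** We use induction on $t$. If $f$ increases, nothing is removed. Otherwise $\tilde D_t$ has $m+1$ points, where $m=f(t)$. Averaging over the point removed gives
$$
\frac1{m+1}\sum_{x\in\tilde D_t}\mathcal E(\tilde D_t\setminus\{x\})=\frac{m-1}{m+1}\,\mathcal E(\tilde D_t)+\bar k_t .
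$$
The best removal therefore leaves squared KSD at most $(1-m^{-2})\,\mathrm{KSD}(\tilde D_t)^2+\bar k_t/m^2$. By (2) it is accepted, and the loop ends at size $m$. ∎

**Lemma 2.** We have $0\le G\le\mathcal E(D)$. For every coupling $\pi$ of $q_D$ and $P$, and every $i$,
$$
\Gamma(D)\ge\frac{2\mathcal E(D)}m-\int\Lambda\,d\pi, \tag{3}
$$
$$
\Gamma(D)\ge2F(z_i)-k_0(z_i,z_i)-k_P . \tag{4}
$$

**Proof.** Expanding $\|\sum_j\phi(z_j)+\phi(y)-\phi(z_i)\|^2$, and allowing the removal of $y$ itself, gives
$$
G(y)=\max\Big\{0,\ \max_i\big[2F(z_i)-2F(y)-\Lambda(z_i,y)\big]\Big\}. \tag{5}
$$
Also $G\le\mathcal E(D)$, because the new value of $\mathcal E$ is nonnegative.

Integrate $G(y)\ge2F(x)-2F(y)-\Lambda(x,y)$ against $\pi$. Since $q_D(F)=\mathcal E(D)/m$ and $P(F)=0$, we obtain (3). Fixing $x=z_i$ and integrating over $y\sim P$ gives (4). ∎

### A.2 Kernel Estimates and Distant Points

Assumption 2 is in force through Section A.5. It implies $p(x)\le Ce^{-c|x|^2}$ and $|b(x)|\le C(1+|x|)$, as well as $|b(x)|\ge c|x|$ for large $|x|$.

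At unit length scale, the Matérn profile is proportional to $|u|^\nu K_\nu(|u|)$, where $K_\nu$ is the modified Bessel function. The standard Bessel recurrences and asymptotics show that $\kappa$ is $C^2$ and
$$
|\nabla\kappa(u)|+|\nabla^2\kappa(u)|\le C\kappa(u),\qquad0<\kappa(u)\le Ce^{-c|u|}.
$$
With $u=x-y$,
$$
k_0(x,y)=b(x)\cdot b(y)\,\kappa(u)+(b(y)-b(x))\cdot\nabla\kappa(u)-\Delta\kappa(u). \tag{6}
$$
In particular, $c(1+|x|^2)\le k_0(x,x)\le C(1+|x|^2)$.

The Fourier transform of $\kappa$ is comparable to $(1+|\xi|^2)^{-s-1}$, and $2s-d=2\nu-2$. Hence for $|u|\le1$,
$$
\|\nabla_xk(x,\cdot)-\nabla_yk(y,\cdot)\|^2\le C\int\frac{|\xi|^2\min(1,|\xi|^2|u|^2)}{(1+|\xi|^2)^{s+1}}\,d\xi\le C|u|^\beta .
$$
Also $\|k(x,\cdot)-k(y,\cdot)\|^2\le C|u|^2$, and $b$ is Lipschitz. Using the diagonal bound when $|u|>1$, we get for all $x,y$
$$
\Lambda(x,y)\le C(1+|x|^2+|y|^2)\min(|x-y|,1)^\beta . \tag{7}
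$$

Let $R_m=C_0\log(m+1)$, where $C_0$ is a large constant. Call $x$ *distant* if $|x|\ge R_m$, and put
$$
T=\frac1m\sum_{z_i\text{ distant}}(1+|z_i|^2).
$$

**Lemma 3.** Every dictionary satisfies $T\le C(mK^2+1/m)$. If $D$ contains a distant point, then $\Gamma(D)\ge c\,\mathcal E(D)/m$.

**Proof.** We first claim that
$$
k_0(x,y)\ge-m^{-2}\qquad\text{for distant }x\text{ and all }y. \tag{8}
$$
By (6) and the Lipschitz property of $b$,
$$
k_0(x,y)\ge\kappa(u)\big[|b(x)|^2-C|u||b(x)|-C|u|-C\big].
$$
This is nonnegative if $|u|\le c_1|x|$, for small $c_1$ and large $C_0$. If $|u|>c_1|x|$, then $|k_0(x,y)|\le C(1+|u|^2)e^{-c|u|}$, which is at most $m^{-2}$ for large $C_0$. This proves (8).

In $\mathcal E(D)=\sum_{i,j}k_0(z_i,z_j)$, the pairs with no distant point have a nonnegative sum, by positive definiteness. Apply (8) to the remaining off-diagonal pairs. This gives $\mathcal E(D)\ge cmT-1$, which is the first assertion.

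Now let $z_*$ be a point of $D$ with largest norm, and suppose that it is distant. By (8), $F(z_*)\ge k_0(z_*,z_*)-1$. For large $C_0$, (4) then gives
$$
\Gamma(D)\ge k_0(z_*,z_*)-2-k_P\ge c(1+|z_*|^2).
$$
Averaging (4) over $i$ yields $2\mathcal E(D)/m\le\Gamma(D)+C(1+|z_*|^2)\le C\,\Gamma(D)$. ∎

### A.3 From KSD to Transport

Fix a smooth probability density $\psi$ supported in the unit ball. For a finitely supported probability measure $q$, put $\alpha=q(\psi/p)\ge0$. We first show that $q$ is locally close to $\alpha P$.

**Lemma 4.** For each $r\ge1$ there is $C$ such that, for all $z\in\mathbb R^d$ and all $h\in H^s(\mathbb R^d)$ supported in $\bar B(z,r)$,
$$
|q(h)-\alpha P(h)|\le e^{C(1+|z|)}\,\mathrm{KSD}(q)\,\|h\|_{H^s}.
$$

**Proof.** We use the following property of the Bogovskiĭ operator [21]. If $w\in H^s(\mathbb R^d)$ has integral zero and is supported in a closed ball of radius $r$, then $w=\operatorname{div}v$ for a field $v$ supported in that ball, with $\|v\|_{H^{s+1}}\le C_r\|w\|_{H^s}$.

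Apply this to $w=ph-P(h)\psi(\cdot-z)$ to obtain $v_1$. Define also
$$
v_2(x)=-P(h)\,z\int_0^1\psi(x-\tau z)\,d\tau,
$$
so that $\operatorname{div}v_2=P(h)\,[\psi(\cdot-z)-\psi]$. Then $g=(v_1+v_2)/p$ satisfies
$$
\mathcal Ag=p^{-1}\operatorname{div}(pg)=h-P(h)\psi/p .
$$
Hence $q(\mathcal Ag)=q(h)-\alpha P(h)$. By (1), it remains to bound $\|g\|_{H^{s+1}}$.

On $B(z,r+1)$, the density $p$ and its derivatives up to order $\lceil s\rceil+1$ are at most $e^{C(1+|z|)}p(z)$ in absolute value. Therefore
$$
\|v_1+v_2\|_{H^{s+1}}\le e^{C(1+|z|)}p(z)\|h\|_{H^s}.
$$
Outside a fixed ball, $p$ decreases along rays, so $p(\tau z)\ge c\,p(z)$ for $0\le\tau\le1$. It follows that within distance $r+1$ of the segment $[0,z]$, the function $1/p$ and the same derivatives of it are at most $e^{C(1+|z|)}/p(z)$. The field $v_1+v_2$ is supported within distance $r$ of this segment. Multiplying by $1/p$ gives $\|g\|_{H^{s+1}}\le e^{C(1+|z|)}\|h\|_{H^s}$. ∎

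We next need nested smooth partitions of unity. Let $S$ be the tensor-product cardinal B-spline of order $N=\lceil s\rceil+4$, supported on $[0,N]^d$. For $j\ge0$ and $z\in\mathbb Z^d$, put $\chi_{j,z}(x)=S(2^jx-z)$. These functions are nonnegative and satisfy
$$
\sum_z\chi_{j,z}=1,\qquad\chi_{j,z}=\sum_{z'}w_{z,z'}\chi_{j+1,z'},\qquad w_{z,z'}\ge0,\qquad\sum_zw_{z,z'}=1. \tag{9}
$$
Here $w_{z,z'}=2^{-d(N-1)}\prod_{l=1}^d\binom{N}{z'_l-2z_l}$. Set $r=(N+1)\sqrt d$.

**Lemma 5.** Fix $0<\sigma<s$ and $\theta>0$. For every dictionary $D$ of size $m$, some coupling $\pi$ of $q=q_D$ and $P$ satisfies
$$
\int(1+|x|^2+|y|^2)\min(|x-y|,1)^\sigma\,d\pi\le C_{\sigma,\theta}\big(K^{\sigma/s}+m^\theta K+T+1/m\big).
$$

**Proof.** Write $\mu=q-P$ and $Z=m^\theta K+T+1/m$. Let $\rho=C_1\sqrt{\log(m+1)}$ for a large constant $C_1$. Any fixed power of $R_m$ or of $e^{\rho}$ is $O(m^\theta)$.

*Step 1: tails.* We show that
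$$
\int_{|x|\ge\rho}(1+|x|^2)\,d(q+P)\le CZ. \tag{10}
$$
The contribution of $P$ is $O(1/m)$ when $C_1$ is large. For $q$, let
$$
\zeta(x)=\big(1+e^{-a_0(|x|^2-\rho^2)/4}\big)^{-1},\qquad g(x)=-x\,\zeta(x)\,\omega(x).
$$
Here $\omega$ is a smooth cutoff with uniformly bounded derivatives, equal to $1$ on $B(0,R_m)$ and to $0$ outside $B(0,R_m+1)$. Then $\|g\|_{H^{s+1}}\le CR_m^C$.

For $|x|<R_m$,
$$
\mathcal Ag=\zeta\Big[-x\cdot b-d-\frac{a_0}2|x|^2(1-\zeta)\Big]\ge\zeta\Big[\frac{a_0}2|x|^2-a_1-d\Big]\ge c\,\zeta\,(1+|x|^2)-\frac Cm .
$$
The last inequality holds because $\zeta\le C/m$ on any fixed ball, for large $C_1$. For distant $x$ we have $|\mathcal Ag|\le C(1+|x|^2)$. Integrating against $q$ and using (1) gives
$$
\int_{|x|<R_m}\zeta\,(1+|x|^2)\,dq\le C\big(R_m^CK+T+1/m\big).
$$
Since $\zeta\ge1/2$ for $|x|\ge\rho$, this proves (10).

*Step 2: the unit scale.* We show that
$$
|\alpha-1|+\sum_z(1+|z|^2)\,|\mu(\chi_{0,z})|\le CZ. \tag{11}
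$$
Lemma 4 gives
$$
\sum_{|z|\le\rho+r}(1+|z|^2)\,|q(\chi_{0,z})-\alpha P(\chi_{0,z})|\le Cm^\theta K. \tag{12}
$$
Let $\chi=\sum_{|z|\le\rho+r}\chi_{0,z}$. This function equals $1$ on $B(0,\rho)$, so $P(\chi)\ge1/2$ for large $C_1$. By (10), $|\mu(\chi)|\le CZ$. Therefore
$$
|\alpha-1|\,P(\chi)\le|\alpha P(\chi)-q(\chi)|+|\mu(\chi)|\le CZ.
$$
Together with (12), this bounds the terms of (11) with $|z|\le\rho+r$. The other splines vanish on $B(0,\rho)$, and (10) bounds their terms.

*Step 3: matching from fine to coarse scales.* Fix a large $J$. At each label $(J,z)$, place the two measures $\chi_{J,z}q$ and $\chi_{J,z}P$. Process the levels $j=J,J-1,\dots,0$ in turn.

At label $(j,z)$, let $M_{j,z}$ be the smaller of the two masses present. Couple a multiple of each measure having this mass. If $j\ge1$, pass the fraction $w_{z'',z}$ of the unmatched remainder to each label $(j-1,z'')$.

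By (9) and induction, the two measures at $(j,z)$ are dominated by $\chi_{j,z}q$ and $\chi_{j,z}P$, and their masses differ by $\mu(\chi_{j,z})$. The remainder there has mass $|\mu(\chi_{j,z})|$. Consequently
$$
M_{j,z}\le P(\chi_{j,z}),\qquad M_{j,z}\le\sum_{z'}w_{z,z'}|\mu(\chi_{j+1,z'})|\quad(j<J). \tag{13}
$$
After level $0$, the remainders of $q$ and $P$ have equal total mass, and we couple them arbitrarily. By (11), this last coupling costs at most $CZ$.

*Step 4: the cost of the matched mass.* For $y\in\mathbb Z^d$, let $M_j(y)$ be the sum of $M_{j,z}$ over labels with $2^{-j}z\in y+[0,1)^d$. These splines are supported in $\bar B(y,r)$. Mass matched there costs at most $C(1+|y|^2)2^{-j\sigma}$ per unit.

Put $p_y=P(\bar B(y,r))\le Ce^{-c|y|^2}$. The first bound in (13) gives $M_j(y)\le p_y$. In particular, level $J$ costs at most $C2^{-J\sigma}$, which is at most $1/m$ for large $J$.

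For $j<J$, the second bound in (13) and (9) give $M_j(y)\le\mu(h)$, where
$$
h=\sum_{z'}\operatorname{sign}\big(\mu(\chi_{j+1,z'})\big)\,\chi_{j+1,z'}
$$
and the sum runs over splines supported in $\bar B(y,r)$. We have $|h|\le1$. Bounded overlap, and interpolation between $L^2$ and $H^{\lceil s\rceil}$, give $\|h\|_{H^s}\le C2^{js}$. By Lemma 4,
$$
M_j(y)\le\min\big\{p_y,\ e^{C(1+|y|)}K2^{js}\big\}+|\alpha-1|\,p_y .
$$
Since $0<\sigma<s$, we may split the sum over $j$ where the two entries of the minimum cross and sum two geometric series:
$$
\sum_{j<J}2^{-j\sigma}M_j(y)\le C\,p_y^{1-\sigma/s}e^{C(1+|y|)}K^{\sigma/s}+C|\alpha-1|\,p_y .
$$
Multiply by $1+|y|^2$ and sum over $y$. The Gaussian decay of $p_y$ makes both series converge. By (11), the total is at most $C(K^{\sigma/s}+Z)$. ∎

### A.4 Proofs of the Upper Bounds

**Lemma 6.** Every dictionary of size $m$ satisfies
$$
\Gamma(D)\ge c\,\mathcal E(D)/m-Cm^{1-2\gamma}.
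$$

**Proof.** If $D$ contains a distant point, apply Lemma 3. Otherwise $T=0$. Combine (3), (7) and Lemma 5, with $\sigma=\beta$ and $\theta=1-\gamma$:
$$
\Gamma(D)\ge2mK^2-C\big(K^{\beta/s}+m^{1-\gamma}K+1/m\big).
$$
Since $1-2\gamma=-\beta/(2s-\beta)$, Young's inequality gives
$$
CK^{\beta/s}\le\tfrac12mK^2+C'm^{1-2\gamma},\qquad Cm^{1-\gamma}K\le\tfrac12mK^2+C'm^{1-2\gamma}.
$$
Finally, $1/m\le m^{1-2\gamma}$ and $mK^2=\mathcal E(D)/m$. ∎

**Proof of Theorem 1.** We derive a recursion for a general schedule. Write $e_t=\mathbb E\,\mathcal E(D_t)$.

An exchange never increases $\mathcal E$, and appending $x$ increases $\sqrt{\mathcal E}$ by at most $\|\phi(x)\|\le C(1+|x|)$. Only $f(t)$ points are initial or appended during growth, and their indices are deterministic. Minkowski's inequality and Assumption 1 therefore give
$$
\big(\mathbb E\,\mathcal E(D_t)^2\big)^{1/2}\le Cf(t)^2. \tag{14}
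$$

Consider a step with $f(t)=f(t-1)=m$. Since $0\le G\le\mathcal E(D_{t-1})$, integrating over the level sets of $G$ gives
$$
\int G\,dQ_t\ge\delta\,\Gamma(D_{t-1})-\eta_t\,\mathcal E(D_{t-1}).
$$
By Cauchy–Schwarz, (14) and Assumption 1, the last term has expectation at most $C/m$. Lemmas 1 and 6 now give
$$
e_t\le(1-c/m)\,e_{t-1}+Cm^{1-2\gamma},
$$
where we may take $c\le1/2$. Equivalently, for a constant $C_2$,
$$
e_t-C_2m^{2-2\gamma}\le(1-c/m)\big(e_{t-1}-C_2m^{2-2\gamma}\big). \tag{15}
$$
For $f\equiv m$, iterate (15), use $e_0\le Cm^2$, and divide by $m^2$. ∎

**Proof of Theorem 2.** By Minkowski's inequality, a growth step increases $\sqrt{e_t}$ by at most a constant $C_3$. We prove by induction on the size that $\sqrt{e_t}\le Af(t)^{1-\gamma}$, for a large constant $A$ with $A^2\ge2C_2$. By (14), we can choose $A$ so that this holds up to a fixed size from which the spacing condition applies.

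Suppose that the bound holds on arrival at size $m$. By (15), it persists while the size stays $m$. After $j\ge c_0m^\gamma$ such steps,
$$
e_t\le A^2m^{2-2\gamma}\Big[1-\tfrac12\big(1-(1-c/m)^j\big)\Big]\le A^2m^{2-2\gamma}\big(1-c'm^{\gamma-1}\big).
$$
Here $c'>0$ does not depend on $A$ or $m$. Thus $\sqrt{e_t}\le Am^{1-\gamma}-Ac'/2$. If $A\ge2C_3/c'$, the bound survives the next growth step. ∎

**Proof of Corollary 1.** A stable dictionary has $\Gamma(D)=0$. Apply Lemma 6, and then Theorem 3 for the second assertion. ∎

**Proof of Corollary 2.** Here $s>1$ and $\gamma=s/d$. The cost in Lemma 5 with $\sigma=1$ dominates a constant multiple of $|x-y|$. Take $\theta=(s-1)/d$ and bound $T$ by Lemma 3:
$$
W_1(q_D,P)\le C\big(K^{1/s}+m^{(s-1)/d}K+mK^2+1/m\big).
$$
Now use $\mathbb EK^2\le Cm^{-2s/d}$ and Jensen's inequality. The third term has expectation $O(m^{-(2\nu-2)/d})$, and $2\nu-2\ge1$. Each of the other terms has expectation $O(m^{-1/d})$. ∎

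### A.5 Proof of Theorem 3

Write $K=\mathrm{KSD}(q)$. Divide $[0,1]^d$ into $L^d$ equal cubes, with $L=\lceil(2m)^{1/d}\rceil$. At least half of them have no atom in their interior. Place a rescaled copy of a fixed nonnegative smooth bump inside each of these, and let $h$ be their sum. Then $q(h)=0$, $P(h)\ge c$ and $\|h\|_{H^s}\le CL^s$. Lemma 4 gives $\alpha\le Cm^{s/d}K$.

Let $v(x)=-x/\sqrt{1+|x|^2}$. By dissipativity, $\mathcal Av\ge1$ outside some fixed ball $U$. Apply Lemma 4 to a fixed smooth cutoff that dominates $\mathbf 1_U$:
$$
q(U)\le C(\alpha+K)\le Cm^{s/d}K.
$$

Let $\chi$ be the sum of the splines $\chi_{0,z}$ whose closed support contains an atom outside $U$. There are at most $Cm$ of them, so $\|\chi v\|_{H^{s+1}}\le C\sqrt m$. Near every atom outside $U$ we have $\chi=1$, and on $U$ we have $|\mathcal A(\chi v)|\le C$. By (1),
$$
q(U^c)-Cq(U)\le q\big(\mathcal A(\chi v)\big)\le C\sqrt m\,K.
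$$
Since $s/d>1/2$, we conclude that $1=q(U)+q(U^c)\le Cm^{s/d}K$. ∎

### A.6 Proof of Theorem 4

On the torus $b=0$, and
$$
k_0(x,y)=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}\lambda(\xi)e^{2\pi i\xi\cdot(x-y)},\qquad K^2=\sum_{\xi\ne0}\lambda(\xi)|\hat q_D(\xi)|^2 .
$$
For the Matérn, IMQ and RBF kernels, $\lambda(\xi)$ is comparable to $|\xi|^{-2s}$, $|\xi|^2e^{-2\pi|\xi|}$ and $|\xi|^2e^{-a|\xi|^2}$ respectively, where $a>0$ depends on the bandwidth.

In parts (a) and (b), $\sum_\xi|\xi|^2\lambda(\xi)<\infty$. Hence
$$
\Lambda(x,y)=2\sum_\xi\lambda(\xi)\big(1-\cos2\pi\xi\cdot(x-y)\big)\asymp\operatorname{dist}(x,y)^2 .
$$
The lower bound comes from the coordinate frequencies.

**(a)** For a stable dictionary, (3) gives $mK^2\le CW_2(q_D,P)^2$.

Convolve $q_D$ with a product Jackson kernel. This is a trigonometric probability density of degree at most $L$ in each coordinate, with second moment $O(L^{-2})$. Peyre's inequality [22] states that $W_2(P,\mu)\le2\|\mu-P\|_{\dot H^{-1}(P)}$ for probability measures $\mu$. Applying it to the convolution gives
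$$
W_2(q_D,P)^2\le\frac C{L^2}+C\sum_{0<|\xi|_\infty\le L}\frac{|\hat q_D(\xi)|^2}{|\xi|^2}\le\frac C{L^2}+CK^2\max_{0<|\xi|_\infty\le L}\frac1{|\xi|^2\lambda(\xi)} .
$$
Take $L=\lfloor c_2L_m\rfloor$. For small $c_2$ and large $m$, the maximum is at most an arbitrarily small multiple of $m$. The last term can then be absorbed, which gives $mK^2\le CL_m^{-2}$. For bounded $m$, the claim follows because $W_2$ is bounded.

**(b)** Put $\lambda_L=\lambda((L,0,\dots,0))$. For each of the three kernels,
$$
\sum_{\xi\in L\mathbb Z^d\setminus\{0\}}|\xi|^2\lambda(\xi)\le CL^2\lambda_L,\qquad L^{d+2}\lambda_L\to0 .
$$
Let $D$ consist of the grid $L^{-1}\mathbb Z^d/\mathbb Z^d$, with every point repeated $\lfloor c_3/(L^{d+2}\lambda_L)\rfloor$ times. For large $L$ we have $m\asymp1/(L^2\lambda_L)$, and hence $L\asymp L_m$. The coefficient $\hat q_D(\xi)$ equals $1$ on $L\mathbb Z^d$ and $0$ elsewhere. Therefore $K^2\ge\lambda_L\ge c/(mL_m^2)$.

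For a grid point $x$ and any $y$,
$$
F(x)-F(y)=m\sum_{\xi\in L\mathbb Z^d\setminus\{0\}}\lambda(\xi)\big(1-\cos2\pi\xi\cdot(y-x)\big)\le Cc_3\operatorname{dist}(x,y)^2\le\tfrac14\Lambda(x,y),
$$
provided that $c_3$ is small. Replacing $x$ by any $y\ne x$ thus increases $\mathcal E$ by at least $\Lambda(x,y)/2>0$. So $D$ is stable, and by Lemma 1 KSDT never changes it.

**(c)** Compute $F$ with the Matérn kernel. Some $z_i$ has $F(z_i)\ge0$, because $\sum_iF(z_i)\ge0$. Stability and (5) give $F(y)\ge-\Lambda(z_i,y)/2\ge-C$ for all $y$. Since $P(F)=0$, it follows that $\|F\|_{L^1}\le2C$.

As $\hat F(\xi)=m\lambda(\xi)\hat q_D(\xi)$, we obtain $|\hat q_D(\xi)|\le C|\xi|^{2s}/m$ for $\xi\ne0$. Summing the squares against the IMQ or RBF coefficients gives squared KSD at most $C/m^2$. ∎

## Appendix B. Computational Complexity

Store the points, their scores, and the values $F(z_i)$. By (5), the best exchange for a candidate $y$ can be found from one score evaluation and the values $k_0(y,y)$ and $k_0(z_i,y)$. After an exchange, updating the stored values takes $O(m)$ further kernel evaluations. The rate in Theorem 1 is therefore reached with $O(m^2\log m)$ kernel evaluations, while storing at most $m+1$ samples at any time.
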